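\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Seq}{\mathbb S}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Approximation without the endpoint condition]{When common fixed points of multivalued nonexpansive mappings can be approximated without the endpoint condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $C$ be a separable closed convex subset of a reflexive Banach space. We determine when common fixed points of upper semicontinuous, compact-valued, quasi-nonexpansive self-mappings of $C$ can be approximated without the endpoint condition $Tp=\{p\}$. This is possible exactly when $C$ is a countable union of sets in which every bounded sequence has a subsequence with a unique asymptotic center in $C$. In that case a process of shrinking projection type converges strongly for every sequence of such mappings with a common fixed point. Otherwise no measurable method, even a randomized one, converges weakly to a common fixed point for every pair of nonexpansive mappings with compact convex values that has one. The first alternative covers uniformly convex spaces, and the second occurs in a strictly convex renorming of $\ell^2$. When a monotone equilibrium problem is added, the problem is solvable in a separable reflexive space if and only if the space has Opial's property.
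\end{abstract}
\maketitle

\noindent{\bf Key words}: shrinking projection method, multivalued nonexpansive mapping, endpoint condition, asymptotic center, equilibrium problem.\\
\noindent{\bf 2020 Mathematics Subject Classification}: 47H09, 47H10, 47J25, 03E15.

\section{Introduction}

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. We write $CB(C)$, $K(C)$ and $KC(C)$ for the families of nonempty subsets of $C$ that are, respectively, closed and bounded, compact, and compact and convex. They carry the Hausdorff metric $H$. For a multivalued mapping $T$ put $F(T)=\{x:x\in Tx\}$. A point $p$ with $Tp=\{p\}$ is an \emph{endpoint} of $T$.

\begin{defn}
A mapping $T:C\to CB(E)$ is
\begin{enumerate}
\item[(i)] \emph{nonexpansive} if $H(Tx,Ty)\le\|x-y\|$ for $x,y\in C$;
\item[(ii)] \emph{quasi-nonexpansive} if $F(T)\ne\emptyset$ and $H(Tx,Tp)\le\|x-p\|$ for $x\in C$, $p\in F(T)$;
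\item[(iii)] \emph{upper semicontinuous} if $x_k\to x$ and $y_k\in Tx_k$ imply $\dist(y_k,Tx)\to0$;
\item[(iv)] \emph{closed} if $x_k\to x$ and $\dist(x_k,Tx_k)\to0$ imply $x\in Tx$.
\end{enumerate}
\end{defn}

Clearly (i) implies (iii), and (iii) implies (iv). For a bifunction $G:C\times C\to\R$, the solution set of the equilibrium problem is
$$EP(G)=\{x\in C:G(x,y)\ge0\text{ for all }y\in C\}.$$

A nonexpansive mapping $T:C\to K(C)$ with $C$ weakly compact has a fixed point if $E$ has Opial's property (Lami Dozo \cite{LD}) or is uniformly convex (Lim \cite{Lim1}). Approximation theorems have needed considerably more. The schemes of Sastry and Babu \cite{SB} and Panyanak \cite{Pa} select the point of $Tx_n$ nearest to a fixed point, which therefore has to be known. Song and Wang \cite{SW} assume the \emph{endpoint condition}, that every fixed point is an endpoint. Shahzad and Zegeye \cite{SZ2} also work with
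$$P_Tx=\{y\in Tx:\|x-y\|=\dist(x,Tx)\},$$
whose fixed points are automatically endpoints, and impose nonexpansiveness on $P_T$. Jung \cite{Ju} asked whether the endpoint condition can be omitted from a convergence theorem of Browder type. The partial answers in \cite{SZ1,PS} replace it by other assumptions on the mapping.

Eslamian \cite{Es} applied the shrinking projection method of Takahashi, Takeuchi and Kubota \cite{TTK} to a sequence of multivalued mappings and an equilibrium problem. In Hilbert spaces his result is the following; conditions (A1)--(A4) are recalled in Section 2.

\begin{thm}[{\cite[Theorem 4.1]{Es}}]
Let $E$ be a Hilbert space and let $G$ satisfy (A1)--(A4). Let $T_1,T_2,\dots$ map $C$ to its nonempty bounded proximinal subsets, each $P_{T_i}$ being closed and quasi-nonexpansive. If $\F=EP(G)\cap\bigcap_iF(T_i)$ is nonempty, then a shrinking projection process started at $x_0\in C$ converges strongly to the point of $\F$ nearest to $x_0$.
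\end{thm}

The variant in \cite{Es} with hypotheses on the $T_i$ themselves assumes that the points of $\F$ are endpoints. The Banach space version moreover replaces $H$ by a quantity built from the duality mapping. The endpoint condition is a strong restriction: under it, every selection of a quasi-nonexpansive mapping is quasi-nonexpansive, so the problem is essentially single-valued. It already fails for $Tx=[0,x]$ on $[0,1]$.

In this paper we keep the Hausdorff metric of the given norm, assume compact values, and find exactly where the endpoint condition can be removed. Recall that an \emph{asymptotic center in $C$} of a bounded sequence $\{z_n\}$ is a minimizer over $C$ of $x\mapsto\limsup_n\|x-z_n\|$.

\begin{defn}
A set $D\subset C$ is \emph{centered} in $C$ if every bounded sequence in $D$ has a subsequence with exactly one asymptotic center in $C$. The set $C$ is \emph{$\sigma$-centered} if it is a countable union of sets centered in $C$.
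\end{defn}

This is a compactness property for Lim's $\Delta$-convergence \cite{Lim2,DST}, with uniqueness of the limit required. Our results are as follows.
\begin{enumerate}
\item[1.] Let $C$ be separable, and let $E$ be reflexive or $C$ weakly compact. If $C$ is $\sigma$-centered, one process converges strongly to a common fixed point for every sequence of upper semicontinuous quasi-nonexpansive mappings $C\to K(C)$ that has one. If it is not, no measurable method solves the problem even for pairs of nonexpansive mappings $C\to KC(C)$ (Theorem \ref{main}).
\item[2.] For compact values the endpoint condition can be removed in every uniformly convex space (Theorem \ref{uc}). In a strictly convex renorming of $\ell^2$, the problem is solvable with this condition and unsolvable without it (Theorem \ref{renorm}).
\item[3.] With an equilibrium problem added, the exact condition on a separable reflexive space is Opial's property (Theorem \ref{opial}).
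\end{enumerate}
These are results on solvability. Our process uses finitely many values of the mappings at each step, but it also uses distances to sets that are generally not convex, and we claim no rate of convergence.

Several of the tools have earlier sources. That a unique asymptotic center is a fixed point is the argument of Edelstein \cite{Ed}, Lim \cite{Lim1} and Goebel \cite{Go}. That shrinking projections need no demiclosedness assumption is stressed, for single-valued mappings of Hilbert spaces, in \cite{BCW}. Our tie-breaking rule is modeled on the low basis theorem \cite{JS}. Coding by trees, and the kernel argument of Hurewicz's theorem, come from descriptive set theory \cite{Ke}. The computational strength of the single-valued problem was studied by Neumann \cite{Ne}. The main new steps are the error bound in Lemma \ref{bound} and the constructions in Lemmas \ref{realize} and \ref{two}.

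\section{Preliminaries}

We call a nonempty closed convex set $C$ \emph{admissible} if it is separable and its intersections with closed balls are weakly compact. The closed ball with center $v$ and radius $\delta$ is $B(v,\delta)$. Following \cite{KM}, a sequence $\{z_n\}$ in $C$ \emph{has type} $\tau$ if the finite limit
$$\tau(x)=\lim_n\|x-z_n\|$$
exists for every $x\in C$. The function $\tau$ is convex and $1$-Lipschitz. It is unchanged by passing to a subsequence or by a perturbation tending to zero in norm. The set $A(\tau)$ of its minimizers is the set of asymptotic centers of $\{z_n\}$ in $C$.

The space $E$ has \emph{Opial's property} if $z_n\rightharpoonup w$ implies $\liminf\|z_n-w\|<\liminf\|z_n-x\|$ for every $x\ne w$. It is \emph{uniformly convex in every direction} if $v=0$ whenever $\|x_n\|$, $\|x_n+v\|$ and $\|x_n+v/2\|$ have a common finite limit; see \cite{DJS}. Uniformly convex spaces have the latter property.

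\begin{lem}\label{types}
Let $C$ be admissible.
\begin{enumerate}
\item[(i)] Every bounded sequence in $C$ has a weakly convergent subsequence with a type $\tau$. The set $A(\tau)$ is nonempty, convex and weakly compact, and
\begin{equation}\label{twice}
\|x-c\|\le2\tau(x)\qquad(x\in C,\ c\in A(\tau)).
\end{equation}
\item[(ii)] A set $D\subset C$ is centered if and only if $A(\tau)$ is a singleton for every type $\tau$ of a sequence in $D$. The closure of a centered set is centered.
\item[(iii)] If $E$ has Opial's property or is uniformly convex in every direction, then $C$ is centered in itself. If $E$ is uniformly convex, every minimizing sequence of a type converges to its minimizer.
\end{enumerate}
\end{lem}

\begin{proof}
The subsequence in (i) comes from weak compactness and a diagonal argument on a countable dense subset of $C$. The sublevel sets of $\tau$ are closed, bounded and convex, hence weakly compact. Also $\|x-c\|\le\tau(x)+\tau(c)\le2\tau(x)$. Part (ii) follows from (i) and the invariance properties of types.

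Under Opial's property the weak limit in (i) is the only minimizer. If $c,c'\in A(\tau)$, their midpoint is in $A(\tau)$ too, so uniform convexity in every direction gives $c=c'$. Finally let $c\in A(\tau)$ and $\tau(y_k)\to\tau(c)$. Then $\tau((y_k+c)/2)\to\tau(c)$. For suitable $n_k$, the distances from $z_{n_k}$ to $y_k$, to $c$ and to their midpoint all tend to $\tau(c)$. Uniform convexity gives $y_k\to c$.
\end{proof}

The assumptions on the bifunction are the usual ones:
\begin{enumerate}
\item[(A1)] $G(x,x)=0$;
\item[(A2)] $G(x,y)+G(y,x)\le0$;
\item[(A3)] $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;
\item[(A4)] $G(x,\cdot)$ is convex and lower semicontinuous,
\end{enumerate}
for all $x,y,z\in C$. Whenever a bifunction is present, $E$ will be reflexive. We then fix an equivalent norm $|\cdot|$ such that it and its dual norm are locally uniformly convex \cite[Chapter VII]{DGZ}. If $E$ is uniformly convex and uniformly smooth, the given norm will do. The duality mapping $J$ of $|\cdot|$ is single-valued, norm continuous and strictly monotone. Put
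$$\phi(x,y)=|x|^2-2\langle x,Jy\rangle+|y|^2.$$
This auxiliary norm is used only for the equilibrium problem.

\begin{lem}[\cite{BO,AKT,TZ}]\label{resolvent}
Let $G$ satisfy (A1)--(A4). For each $x\in E$ there is a unique $Sx\in C$ with
$$G(Sx,y)+\langle y-Sx,JSx-Jx\rangle\ge0\qquad(y\in C).$$
Moreover $F(S)=EP(G)$, $\phi(p,Sx)\le\phi(p,x)$ for $p\in EP(G)$, and
$$\langle Sx-Sy,JSx-JSy\rangle\le\langle Sx-Sy,Jx-Jy\rangle\qquad(x,y\in E).$$
\end{lem}

\begin{lem}\label{cuts}
Let $Q$ be dense in $C$. A point $z\in C$ lies in $EP(G)$ if and only if $\phi(z,Sq)\le\phi(z,q)$ for every $q\in Q$.
\end{lem}

\begin{proof}
Only sufficiency needs proof. Take $q_k\in Q$ with $q_k\to z$ and put $u_k=Sq_k$. Then $\phi(z,u_k)\le\phi(z,q_k)\to0$. Hence $|u_k|\to|z|$ and $\langle z,Ju_k\rangle\to|z|^2$. Since $|u_k+z|\,|u_k|\ge|u_k|^2+\langle z,Ju_k\rangle$, we get $|u_k+z|\to2|z|$, and so $u_k\to z$. Taking limits in the last inequality of Lemma \ref{resolvent}, with $x=z$ and $y=q_k$, gives $\langle Sz-z,JSz-Jz\rangle\le0$. Thus $Sz=z$.
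\end{proof}

For the negative results we need a notion of method, and we choose a very wide one. An \emph{instance} is a finite or infinite sequence of mappings $T_i:C\to CB(C)$. Every set $\mathcal P$ of instances of a given length carries the $\sigma$-algebra generated by the functions $\dist(y,T_ix)$, where $x,y\in C$.

\begin{defn}\label{method}
A \emph{method} on $\mathcal P$ is a sequence of measurable mappings $X_n:\mathcal P\times\Omega\to C$, where $\Omega$ is a probability space. It is \emph{deterministic} if $\Omega$ is a single point.
\end{defn}

For nonexpansive $T$ and separable $C$, the function $\dist(y,Tx)$ is continuous in $(x,y)$, and hence jointly measurable in $(T,x,y)$. The definition therefore includes every iteration that applies Borel rules to adaptively chosen values $T_ix$ of compact-valued nonexpansive mappings. It allows unbounded memory, random choices and infinitely many evaluations per step. A method defined only on the solvable instances extends to all of $\mathcal P$, by Kuratowski's extension theorem for measurable mappings into Polish spaces \cite[12.2]{Ke}.

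\begin{lem}\label{meas}
Let $C$ be admissible, let $M\subset C$ be closed, and let $\mathcal P$ consist of instances of nonexpansive mappings. Call a common fixed point lying in $M$ a solution. Suppose that some method converges weakly to a solution with positive probability for every solvable instance. Then the solvable instances form a measurable subset of $\mathcal P$.
\end{lem}

\begin{proof}
Choose functionals $f_1,f_2,\dots\in E^*$ separating the points of $C$. By weak compactness, a sequence in $C$ converges weakly if and only if it is bounded and its image under each $f_l$ converges. So the set where $\{X_n\}$ converges weakly is measurable. On this set the limit $X$ is weakly measurable, hence measurable, as $C$ is separable. It follows that the set $W\subset\mathcal P\times\Omega$ where $X$ exists, $X\in M$ and $\dist(X,T_iX)=0$ for all $i$ is measurable. An instance is solvable exactly when its section of $W$ has positive probability, and this probability is a measurable function of the instance.
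\end{proof}

Let $\Seq$ be the set of finite sequences of positive integers, including the empty one. We write $t\preceq s$ if $t$ is an initial segment of $s$, and $sn$ for $s$ followed by $n$; then $s$ is the \emph{parent} of $sn$. A \emph{tree} is a nonempty set $\Theta\subset\Seq$ closed under initial segments. A \emph{branch} of $\Theta$ is an infinite sequence $\beta\in\N^\N$ whose initial segments $\beta|k$ all lie in $\Theta$. The trees form a compact subspace of $\{0,1\}^{\Seq}$.

\begin{lem}[{\cite[27.1]{Ke}}]\label{IF}
The set of trees having a branch is complete analytic. In particular, it is not a Borel set.
\end{lem}

\section{Main Results}

We first describe the process. Let $C$ be admissible, and cover it by countably many nonempty subsets $D_m$. The \emph{trivial cover} consists of $C$ alone. Fix points $d_j$ and labels $m_j$, $j\ge1$, such that $\{d_j:m_j=m\}$ is a dense subset of $D_m$ for every $m$. The mappings are assumed to satisfy:
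\begin{enumerate}
\item[(T)] Each $T_i:C\to K(E)$ is quasi-nonexpansive, and $T_id_j\subset C$ for all $i,j$. Either all $T_i$ are upper semicontinuous, or all are closed and $E$ is uniformly convex.
\end{enumerate}
We consider three situations:
\begin{enumerate}
\item[(H1)] There is no bifunction, and each $D_m$ is centered in $C$.
\item[(H2)] There is no bifunction, $E$ is strictly convex, and the $T_i$ have a common endpoint.
\item[(H3)] $E$ is reflexive with Opial's property, and $G$ satisfies (A1)--(A4).
\end{enumerate}
Case (H2) is included for the comparison in Theorem \ref{renorm}. In the first two cases put $\F=\bigcap_iF(T_i)$ and $\kappa=2$. In the third put $\F=EP(G)\cap\bigcap_iF(T_i)$ and $\kappa=1$. The set $\F$ is closed.

Let $C_n$ be the set of those $z\in C$ that satisfy, for all $i,j\le n$,
\begin{equation}\label{Cn}
\dist(z,T_id_j)<\|z-d_j\|+\tfrac1n,\qquad\phi(z,Sd_j)<\phi(z,d_j)+\tfrac1n.
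\end{equation}
The second inequality is omitted when there is no bifunction. The sets $C_n$ decrease and are open in $C$. They contain $\F$, by Lemma \ref{resolvent} and because $p\in T_ip$ gives
\begin{equation}\label{onesided}
\dist(p,T_ix)\le H(T_ip,T_ix)\le\|p-x\|.
\end{equation}

Fix $x_0\in C$, $\eps>0$ and a nondecreasing sequence $R_n\in(0,\infty]$, and put $\eps_k=2^{-k-2}\eps$. With the convention $\dist(x,\emptyset)=\infty$, step $n$ of the process is
\begin{equation}\label{alg}
\begin{cases}
r_n(j)=\dist(d_j,C_n\cap D_{m_j}),\\
u_{n,1}=\text{first }d_j\text{ with }r_n(j)\le\eps_1,\ \|d_j-x_0\|<R_n,\\
u_{n,k+1}=\text{first }d_j\text{ with }r_n(j)\le\eps_{k+1},\ \|d_j-u_{n,k}\|\le3\eps_k,\\
x_n=u_{n,k}\text{ for the largest }k\le n\text{ for which it is defined}.
\end{cases}
\end{equation}
Only indices $j\le n$ are searched, and the chain stops at the first failed search. If $u_{n,1}$ is undefined, set $x_n=x_0$. Thus the projection onto $C_n$ is replaced by a chain of approximate projections of increasing accuracy, with ties always broken in the same order.

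\begin{thm}\label{conv}
Let $C$ be admissible. Assume (T), one of (H1)--(H3), and $\F\ne\emptyset$. With $R_n=\infty$, the sequence \eqref{alg} converges strongly to a point $x^*\in\F$. For the trivial cover the same holds with $R_n=\kappa\dist(x_0,C_n)+\eps/4$, and then
$$\|x^*-x_0\|\le\kappa\dist(x_0,\F)+\eps.$$
\end{thm}

The proof rests on an error bound: a point that stays close to all the shrinking sets is close to a solution.

\begin{lem}\label{bound}
Under the assumptions of Theorem \ref{conv}, for every $x\in C$ and every $m$,
$$\dist(x,\F)\le\kappa\lim_n\dist(x,C_n\cap D_m).$$
\end{lem}

\begin{proof}
Suppose that the limit $\rho$ is finite. Choose $z_n\in C_n\cap D_m$ with $\|x-z_n\|\to\rho$. After passing to a subsequence, $\{z_n\}$ has a type $\tau$ and a weak limit $w$. We still have $z_n\in C_n$, and $\tau(x)=\rho$. Write $A=A(\tau)$.

Fix $i,j$. For large $n$ there is $y_n\in T_id_j$ with $\|z_n-y_n\|<\|z_n-d_j\|+1/n$. Since $T_id_j$ is a compact subset of $C$, a cluster point of $\{y_n\}$ shows that
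\begin{equation}\label{descent}
\tau(y)\le\tau(d_j)\quad\text{for some }y\in T_id_j.
\end{equation}
We claim that
\begin{equation}\label{meet}
T_ic\cap A\ne\emptyset\qquad(c\in A,\ i\ge1).
\end{equation}
Take $d_{j_k}\to c$, and by \eqref{descent} choose $v_k\in T_id_{j_k}$ with $\tau(v_k)\le\tau(d_{j_k})$. Then $\{v_k\}$ is a minimizing sequence for $\tau$ in $C$. If $T_i$ is upper semicontinuous, a subsequence converges to a point of the compact set $T_ic$, and that point lies in $A$. If $T_i$ is closed and $E$ is uniformly convex, then $v_k\to c$ by Lemma \ref{types}(iii). Hence $\dist(d_{j_k},T_id_{j_k})\to0$ and $c\in T_ic$. This proves \eqref{meet}.

Under (H1), $A$ is a singleton $\{c\}$, so $c\in\F$ by \eqref{meet}. Under (H2), let $p$ be a common endpoint and let $c$ be the unique point of $A$ nearest to $p$. Any $y\in T_ic\cap A$ satisfies $\|y-p\|\le H(T_ic,T_ip)\le\|c-p\|$. Hence $y=c$, and again $c\in\F$. In both cases \eqref{twice} gives $\|x-c\|\le2\rho$.

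Under (H3), $A=\{w\}$, so $w$ is a common fixed point. The function $z\mapsto\phi(z,Sd_j)-\phi(z,d_j)$ is continuous and affine. By \eqref{Cn} it is nonpositive at $w$, and Lemma \ref{cuts} gives $w\in EP(G)$. Finally $\|x-w\|\le\rho$ by weak lower semicontinuity of the norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conv}]
Let $r(j)$ and $R$ be the limits of the nondecreasing sequences $r_n(j)$ and $R_n$. By Lemma \ref{bound},
\begin{equation}\label{lim}
\dist(d_j,\F)\le2r(j),\qquad\dist(x_0,\F)<R.
\end{equation}
If $p\in\F\cap D_m$ and $m_j=m$, then $r(j)\le\|d_j-p\|$. Consequently, for every $p\in\F$ and $\eta>0$,
\begin{equation}\label{near}
\text{there is }j\text{ with }\|d_j-p\|<\eta\text{ and }r(j)<\eta.
\end{equation}

Define $u_1,u_2,\dots$ by the rules in \eqref{alg}, with $r,R$ in place of $r_n,R_n$ and no bound on $j$. The point $u_1$ exists by \eqref{lim} and \eqref{near}. If $u_k$ exists, then $\dist(u_k,\F)\le2\eps_k$. Choose $p\in\F$ with $\|u_k-p\|<\frac52\eps_k$ and apply \eqref{near} with $\eta=\eps_{k+1}$. This shows that $u_{k+1}$ exists. Since $\|u_{k+1}-u_k\|\le3\eps_k$ and $\F$ is closed, $u_k$ converges to some $x^*\in\F$, and $\|u_k-x^*\|\le6\eps_k$.

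Fix $j$ and $k$. By monotonicity, for all large $n$ the inequality $r_n(j)\le\eps_k$ holds if and only if $r(j)\le\eps_k$. Likewise, for all large $n$, $\|d_j-x_0\|<R_n$ holds if and only if $\|d_j-x_0\|<R$. Only finitely many indices precede the one chosen for $u_k$. Induction on $k$ therefore gives $u_{n,k}=u_k$ for all large $n$. For such $n\ge k$,
$$\|x_n-x^*\|\le\|x_n-u_{n,k}\|+\|u_k-x^*\|\le12\eps_k.$$
Hence $x_n\to x^*$. For the second choice of $R_n$, the inclusion $\F\subset C_n$ gives $R\le\kappa\dist(x_0,\F)+\eps/4$. Since $\|x^*-x_0\|\le R+6\eps_1=R+3\eps/4$, the estimate follows.
\end{proof}

We turn to the converse. A family $a=(a_s)_{s\in\Seq}$ in $C$ is a \emph{system of centers} if
\begin{enumerate}
\item[(S1)] $\|a_{sn}-a_s\|\le\delta_s$ for all $s,n$, where $\sum_{s\in\Seq}\delta_s<\infty$;
\item[(S2)] for each $s$, the sequence $\{a_{sn}\}_n$ has a type $\tau_s$, and $a_s\in A(\tau_s)$.
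\end{enumerate}
Such a family is bounded, and $a_\beta=\lim_ka_{\beta|k}$ exists for each $\beta\in\N^\N$. Put
$$\Sigma(a)=\Big\{\sum_{s\in\Seq}\mu_sa_s:\ \mu_s\ge0,\ \sum_{s\in\Seq}\mu_s=1\Big\}.$$

\begin{lem}\label{realize}
Let $a$ be a system of centers in $C$. To each tree $\Theta$ one can assign a nonexpansive mapping $T^a_\Theta:C\to KC(C)$, depending measurably on $\Theta$, such that:
\begin{enumerate}
\item[(i)] $a_\beta\in F(T^a_\Theta)$ for every branch $\beta$ of $\Theta$;
\item[(ii)] if $\Theta$ has no branch, then $T^a_\Theta x\subset\Sigma(a)$ for every $x\in C$.
\end{enumerate}
\end{lem}

\begin{proof}
For $s\in\Seq$, consider the polygonal path that starts at $a_s$ and visits the points $a_t$, $t\preceq s$, in order of decreasing length of $t$. Let $\gamma_s:[0,\infty)\to C$ run along it at unit speed and then stay at $a_\emptyset$. For $t\preceq s$, let $\ell(s,t)$ be the length of the part between the vertices indexed by $s$ and $t$. Then
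\begin{equation}\label{path}
\gamma_s(\ell(s,t)+h)=\gamma_t(h)\quad(h\ge0),\qquad\ell(s,t)\le\Delta_t:=\sum_{u\succeq t}\delta_u.
\end{equation}
By summability, $\Delta_{tn}\to0$ as $n\to\infty$, and $\Delta_{\beta|l}\to0$ as $l\to\infty$. Define
$$\sigma_s(x)=\gamma_s(\|x-a_s\|),\qquad T^a_\Theta x=\overline{\co}\{\sigma_s(x):s\in\Theta\}.$$
Each $\sigma_s$ is nonexpansive and fixes $a_s$. Hence $T^a_\Theta$ is nonexpansive, and its fixed point set, which is closed, contains $a_s$ for all $s\in\Theta$. This proves (i). From \eqref{path} and $\|a_s-a_t\|\le\ell(s,t)$ we also get
\begin{equation}\label{close}
\|\sigma_s(x)-\sigma_t(x)\|\le2\ell(s,t)\le2\Delta_t\qquad(t\preceq s).
\end{equation}

Fix $x$, and let $L$ be the closure of $\{\sigma_s(x):s\in\Theta\}$. We show that $L$ is compact. Let $\Gamma$ be the union of all segments $[a_s,a_{sn}]$, and let $\{s_k\}$ be a sequence in $\Theta$. By a diagonal argument we may assume that, in each position, the entry of $s_k$ is eventually absent, is eventually constant, or tends to infinity. Considering the first position, if any, in which it is not eventually constant leaves three cases.

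\emph{Case 1: $s_k$ is eventually constant.} Then $\sigma_{s_k}(x)$ is eventually equal to a point of $\Gamma$.

\emph{Case 2: $s_k\succeq tn_k$ for large $k$, with $t$ fixed and $n_k\to\infty$.} Since $\Delta_{tn_k}\to0$,
$$\|x-a_{s_k}\|\to\tau_t(x),\qquad\ell(s_k,t)\to\tau_t(a_t).$$
By (S2), the number $h=\tau_t(x)-\tau_t(a_t)$ is nonnegative. So \eqref{path} applies and gives
$$\|\sigma_{s_k}(x)-\gamma_t(h)\|\le\big|\,\|x-a_{s_k}\|-\ell(s_k,t)-h\,\big|\to0.$$
Again the limit lies in $\Gamma$.

\emph{Case 3: there is $\beta\in\N^\N$ such that, for each $l$, $s_k\succeq\beta|l$ for large $k$.} Then $\beta$ is a branch of $\Theta$, and $\{\sigma_{s_k}(x)\}$ is a Cauchy sequence by \eqref{close}.

Thus $L$ is compact, and so is $T^a_\Theta x=\overline{\co}\,L$ by Mazur's theorem.

If $\Theta$ has no branch, Case 3 does not occur, so $L\subset\Gamma$. Every $y\in\overline{\co}\,L$ is the barycenter of a Borel probability measure on $L$. Partition $L$ into countably many Borel sets, each contained in one of the segments. The normalized integral over a piece of positive measure lies in the corresponding segment. Summing over the pieces gives $y\in\Sigma(a)$, which proves (ii).

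Finally, $\dist(y,T^a_\Theta x)$ is the infimum of $\dist(y,\co\{\sigma_s(x):s\in\Theta\cap I\})$ over the finite sets $I\subset\Seq$ containing the empty sequence. Each of these countably many functions is continuous in $\Theta$, so the assignment is measurable.
\end{proof}

From now on fix an enumeration $\Seq=\{s^1,s^2,\dots\}$ in which each parent precedes its children.

\begin{lem}\label{two}
Let $C$ be admissible and not $\sigma$-centered. Then there are systems of centers $a,b$ in $C$ such that $a_\beta=b_\beta$ for all $\beta\in\N^\N$ and $\Sigma(a)\cap\Sigma(b)=\emptyset$.
\end{lem}

\begin{proof}
Let $V$ be the union of those relatively open subsets of $C$ that are covered by countably many centered sets. By separability $V$ is itself so covered. Hence $P=C\setminus V$ is nonempty. For $v\in P$ and $\delta>0$, the set $P\cap B(v,\delta/2)$ is not centered, since otherwise $v\in V$. By Lemma \ref{types}, including \eqref{twice} with $x=v$, we obtain:
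\begin{enumerate}
\item[($*$)] There is a sequence in $P\cap B(v,\delta)$ that has a type, a weak limit in $B(v,\delta)$, and two distinct asymptotic centers in $C$, both lying in $B(v,\delta)$.
\end{enumerate}
Such a sequence has no norm convergent subsequence, since the limit would be the only center. So only finitely many of its terms lie in any finite-dimensional subspace.

We construct inductively points $v_k\in P$, sequences $\{z^k_l\}_l$ as in ($*$) with weak limit $w_k$ and distinct centers $a_k,b_k$, continuous affine functions $g_k$ on $E$, and numbers $\eta_k>0$. With $Z_k=\{a_i,b_i,w_i:i\le k\}$, they will satisfy:
\begin{enumerate}
\item[(1)] The points $z^k_l,w_k,a_k,b_k$ lie in $B(v_k,2^{-k})$. If $s^i$ is the parent of $s^k$, then $v_k=z^i_l$ for some $l\ge k$.
\item[(2)] $|g_j|<1$ on $Z_k$ for all $j\le k$.
\item[(3)] $g_k(a_i)>\eta_i$ and $g_k(b_i)<0$ for all $i\le k$.
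\end{enumerate}
Put $g_0=0$ and $Z_0=\emptyset$. For $k=1$ take any $v_1\in P$ and let $e$ be the constant function $1$. For $k>1$, let $s^i$ be the parent of $s^k$. Since $z^i_l\rightharpoonup w_i\in Z_{k-1}$, condition (2) lets us choose $l\ge k$ such that $v_k=z^i_l$ satisfies
$$v_k\notin\operatorname{span}Z_{k-1},\qquad|g_j(v_k)|<1\quad(j<k).$$
Then choose $e\in E^*$ vanishing on $Z_{k-1}$ with $e(v_k)=1$.

In either case define, for $u$ near $v_k$,
$$h_u=g_{k-1}-\frac{g_{k-1}(u)}{e(u)}\,e.$$
This affine function agrees with $g_{k-1}$ on $Z_{k-1}$ and vanishes at $u$. The function $(u,y)\mapsto h_u(y)$ is continuous near $(v_k,v_k)$ and vanishes at that point. Choose $0<\delta\le2^{-k}$ such that
$$e(u)\ne0,\qquad|h_u(y)|<1,\qquad|g_j(y)|<1\quad(j<k)$$
for all $u,y\in B(v_k,\delta)$. Apply ($*$) to this ball to obtain $\{z^k_l\}$, $w_k$ and centers $c\ne c'$. Put $u=(c+c')/2$, take $f\in E^*$ with $f(c-u)\ne0$, and set
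$$g_k(y)=h_u(y)+\theta f(y-u).$$
For small $\theta$ we have $|g_k|<1$ on $Z_{k-1}\cup\{c,c',w_k\}$, and the inequalities (3) with $i<k$ persist. For all but one value of $\theta$ we have $g_k(c)=-g_k(c')\ne0$. Fix a $\theta$ with these properties. Name the two centers $a_k,b_k$ so that $g_k(a_k)>0$, and put $\eta_k=g_k(a_k)/2$. This completes the induction.

Set $a_{s^k}=a_k$ and $b_{s^k}=b_k$. If $s^i$ is the parent of $s^k$, then (1) gives $\|a_k-a_i\|\le3\cdot2^{-i}$, which is (S1). As $n\to\infty$, the index $k$ of $s^in$ tends to infinity, and $a_k$ is within $2^{-k}$ of a term $z^i_l$ with $l\ge k$. So $\{a_{s^in}\}_n$ has the same type as $\{z^i_l\}_l$, and (S2) holds. The same applies to $b$. Since $\|a_k-b_k\|\le2^{1-k}$, we have $a_\beta=b_\beta$.

Suppose that $y=\sum\mu_ia_i=\sum\nu_ib_i$ for probability vectors $\mu,\nu$. By (2), each $g_k$ is bounded by $1$ in absolute value at all the points $a_i,b_i$. Together with (3), this gives
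$$\sum_{i\le k}\mu_i\eta_i-\sum_{i>k}\mu_i\le g_k(y)\le\sum_{i>k}\nu_i.$$
Letting $k\to\infty$ yields $\sum_i\mu_i\eta_i\le0$, a contradiction.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{main}
For an admissible set $C$, the following are equivalent.
\begin{enumerate}
\item[(a)] $C$ is $\sigma$-centered.
\item[(b)] Some deterministic method, using finitely many values of the mappings at each step, converges strongly to a common fixed point for every sequence of upper semicontinuous quasi-nonexpansive mappings $C\to K(C)$ that has one.
\item[(c)] Some method converges weakly to a common fixed point, with positive probability, for every pair of nonexpansive mappings $C\to KC(C)$ that has one.
\item[(d)] Among the pairs of nonexpansive mappings $C\to KC(C)$, those with a common fixed point form a measurable set.
\end{enumerate}
\end{thm}

\begin{proof}
(a)$\Rightarrow$(b). Apply Theorem \ref{conv} under (H1), with $R_n=\infty$. Step $n$ uses only the sets $T_id_j$ with $i,j\le n$. Since $C_n$ is open in $C$,
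$$r_n(j)=\inf\{\|d_j-d_l\|:m_l=m_j,\ d_l\in C_n\}.$$
Hence $r_n(j)$, and with it $x_n$, depends measurably on the instance.

(b)$\Rightarrow$(c) is immediate, and (c)$\Rightarrow$(d) is Lemma \ref{meas} with $M=C$.

(d)$\Rightarrow$(a). Suppose that (a) fails. Take $a,b$ from Lemma \ref{two} and form the pairs $(T^a_\Theta,T^b_\Theta)$ of Lemma \ref{realize}. If $\Theta$ has a branch $\beta$, then $a_\beta=b_\beta$ is a common fixed point. If it has none, a common fixed point would lie in $\Sigma(a)\cap\Sigma(b)=\emptyset$. The pair depends measurably on $\Theta$, so (d) would make the set of trees with a branch Borel. This contradicts Lemma \ref{IF}.
\end{proof}

For the whole space the countable cover is not needed.

\begin{cor}\label{whole}
Let $E$ be separable and reflexive. The conditions of Theorem \ref{main} hold for $C=E$ if and only if every bounded sequence has a subsequence with exactly one asymptotic center in $E$. If they fail for $E$, they fail for every closed convex set with nonempty interior.
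\end{cor}

\begin{proof}
It suffices to show that $E$ is centered in itself whenever some $C$ with nonempty interior is $\sigma$-centered. By Lemma \ref{types}(ii) and Baire's theorem, there is a ball $B(v,\delta)$ that is centered in $C$ and satisfies $B(v,2\delta)\subset C$. Suppose that some sequence has a type on $E$ with two minimizers. After a dilation and a translation, it lies in $B(v,\delta)$. By \eqref{twice} both minimizers lie in $B(v,2\delta)$. They are therefore asymptotic centers in $C$, a contradiction.
\end{proof}

The presence of an equilibrium problem changes the answer.

\begin{thm}\label{opial}
For a separable reflexive space $E$, the following are equivalent.
\begin{enumerate}
\item[(a)] $E$ has Opial's property.
\item[(b)] Let $C\subset E$ be closed and convex, let $G$ satisfy (A1)--(A4), and let $T_i:C\to K(C)$ be upper semicontinuous and quasi-nonexpansive. Then \eqref{alg}, with the trivial cover and $R_n=\infty$, converges strongly to a point of $EP(G)\cap\bigcap_iF(T_i)$ whenever this set is nonempty.
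\item[(c)] For each $f\in E^*$, some method converges weakly to a point of $F(T)\cap\ker f$, with positive probability, for every nonexpansive $T:E\to KC(E)$ for which this set is nonempty.
\end{enumerate}
\end{thm}

\begin{proof}
(a)$\Rightarrow$(b) is Theorem \ref{conv} under (H3). For (b)$\Rightarrow$(c) take $G(x,y)=f(y)^2-f(x)^2$. It satisfies (A1)--(A4), and $EP(G)=\ker f$. Measurability is checked as before.

Suppose that (a) fails. After translating and passing to a subsequence, we have $z_n\rightharpoonup0$ with a type $\tau$ on $E$, and $\tau(x)\le\tau(0)$ for some $x\ne0$. Hence $A(\tau)$ contains a point $c\ne0$. Choose $f\in E^*$ with $f(c)=1$. Replacing $z_n$ by $z_n-f(z_n)c$ does not change the type, so we may assume $f(z_n)=0$. For $s=s^k$ put $\lambda_s=2^{-k}$, and define
$$w_\emptyset=0,\qquad w_{sn}=w_s+\lambda_sz_n,\qquad a_s=w_s+\lambda_sc.$$
Then $\|a_{sn}-a_s\|\le\lambda_s(\sup_l\|z_l\|+2\|c\|)$. The sequence $\{a_{sn}\}_n$ has the type $x\mapsto\lambda_s\tau((x-w_s)/\lambda_s)$, which is minimized at $a_s$. So $a$ is a system of centers.

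Since $f(a_s)=\lambda_s$, the functional $f$ is strictly positive on $\Sigma(a)$ and vanishes at every $a_\beta$. By Lemma \ref{realize}, $F(T^a_\Theta)\cap\ker f$ is nonempty exactly when $\Theta$ has a branch. Lemmas \ref{meas} and \ref{IF} show that (c) fails.
\end{proof}

\section{Some Applications to Uniformly Convex and Hilbert Spaces}

In uniformly convex spaces neither separability nor semicontinuity is needed.

\begin{thm}\label{uc}
Let $C$ be a closed convex subset of a uniformly convex Banach space. Let $T_i:C\to K(C)$ be closed quasi-nonexpansive mappings with a common fixed point, and let $x_0\in C$. Let $Q=\{d_j\}\subset C$ be a countable set that contains $x_0$, is closed under rational convex combinations, and contains a dense subset of every $T_id_j$. Then \eqref{alg}, run on $\overline Q$ with the trivial cover and $R_n=\infty$, converges strongly to a common fixed point.
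\end{thm}

Such a set $Q$ is obtained from $x_0$ by repeatedly adjoining the required points. Each of them comes from finitely many evaluations.

\begin{proof}
The set $C'=\overline Q$ is admissible and centered in itself, and $T_id_j\subset C'$. To apply Theorem \ref{conv} we need a common fixed point in $C'$. Let $p\in C$ be a common fixed point, let $c$ be its nearest point in $C'$, and take $d_{j_k}\to c$. By \eqref{onesided} there are $y_k\in T_id_{j_k}\subset C'$ with $\|y_k-p\|\le\|d_{j_k}-p\|\to\dist(p,C')$. Uniform convexity gives $y_k\to c$. Since $T_i$ is closed, $c\in T_ic$.
\end{proof}

For $1<p<\infty$ the space $\ell^p$ has Opial's property, while $L^p[0,1]$ has it only for $p=2$ \cite{Op}. Theorems \ref{main} and \ref{opial} give the following.

\begin{cor}
Let $1<p<\infty$, and consider sequences of compact-valued nonexpansive self-mappings of a closed convex set.
\begin{enumerate}
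\item[(i)] In $\ell^p$ and in $L^p[0,1]$, a common fixed point can be approximated strongly whenever one exists.
\item[(ii)] In $\ell^p$ and in $L^2[0,1]$, the same holds for a common fixed point solving an equilibrium problem with (A1)--(A4).
\item[(iii)] In $E=L^p[0,1]$ with $p\ne2$, there is a closed hyperplane $M$ with the following property. For every method, some nonexpansive $T:E\to KC(E)$ has a fixed point in $M$, but the method converges weakly to such a point with probability zero.
\end{enumerate}
\end{cor}

Next we exhibit a space in which the endpoint condition cannot be removed.

\begin{thm}\label{renorm}
There is a strictly convex space $E$ isomorphic to $\ell^2$ such that, for $C=E$ and for $C=B(0,1)$:
\begin{enumerate}
\item[(i)] the process \eqref{alg}, with $R_n=\infty$, converges strongly to a common fixed point for every sequence of nonexpansive mappings $C\to K(C)$ with a common endpoint;
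\item[(ii)] for every method, some pair of nonexpansive mappings $C\to KC(C)$ has a common fixed point, but the method converges weakly to one with probability zero.
\end{enumerate}
\end{thm}

\begin{proof}
For $x\in\ell^2$ let $x^{[k]}=(x_k,x_{k+1},\dots)$. On $E=\R\times\ell^2$ define a norm by
$$\|(t,x)\|^2=\|x\|_2^2+\sum_{k=1}^\infty2^{-k}\max\{t^2,\|x^{[k]}\|_2^2\}.$$
The right side lies between $t^2+\|x\|_2^2$ and $t^2+2\|x\|_2^2$. If it is constant on a segment, then each of its convex summands is affine there. The first summand forces $x$ to be constant. Since $\|x^{[k]}\|_2\to0$, the others then force $t$ to be constant. So $E$ is strictly convex, and (i) is Theorem \ref{conv} under (H2).

Let $\{e_n\}$ be the unit vector basis of $\ell^2$. By dominated convergence, the sequence $\{(0,e_n)\}$ has the type
$$\tau(t,x)^2=1+\|x\|_2^2+\sum_{k=1}^\infty2^{-k}\max\{t^2,1+\|x^{[k]}\|_2^2\}.$$
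Its minimizers are the points $(t,0)$ with $|t|\le1$. Part (ii) follows from Corollary \ref{whole}.
\end{proof}

\begin{rem}
Compact values cannot be replaced by closed bounded convex values, even in Hilbert space. Let $B$ be the unit ball of $\ell^2(\Seq)$, with unit vectors $e_s$, and let $C=B\times[0,1]$ carry the Hilbert norm. Writing $|s|$ for the length of $s$, put
$$w_s=\sum_{\emptyset\ne t\preceq s}2^{-|t|}e_t,\qquad g_\Theta(x)=\min\Big\{1,\ \inf_{s\in\Theta}\big(\|x-w_s\|+2^{-|s|}\big)\Big\}.$$
If $s,s'$ have length at least $l$ and differ within their first $l$ entries, then $\|w_s-w_{s'}\|\ge2^{-l}$. Hence $g_\Theta$ has a zero if and only if $\Theta$ has a branch. The mappings
$$T_\Theta(x,t)=B\times[g_\Theta(x),1],\qquad T'(x,t)=\{(x,0)\}$$
are nonexpansive and depend measurably on $\Theta$. Their common fixed points are the points $(x,0)$ with $g_\Theta(x)=0$. By Lemmas \ref{meas} and \ref{IF}, no method solves all the solvable instances of this form.
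\end{rem}

\end{document}
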